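# The Growth of Restricted $p$-Isometry Constants and Low-Order Recovery Conditions for Weighted $\ell_p$-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted isometry constants satisfy $\delta_{sk}\le(2s-1)\delta_k$, and this inequality underlies the uniform RIP bounds for weighted $\ell_p$-minimization. We ask what replaces it for the restricted $p$-isometry constants $\delta_{k,p}$, which compare $\|Ax\|_p^p$ with $\|x\|_2^p$. For $0<p<2$, $s\ge2$ and $0<\delta\le1$, we prove that the supremum of $\min\{1,\delta_{sk,p}\}$ over real matrices with $\delta_{k,p}\le\delta$ is
$$\Big(\frac1k+\frac{\log s}{\log(s/\delta)}\Big)^{(1+p)/2},$$
up to factors depending only on $p$. For $0<p\le1$, $0<t\le 1$ and $k\ge Ct^{-4}$, we further prove that $\delta_{tk,p}\le c\,t^{3(2-p)/(4-p)}$ guarantees exact and stable recovery of $k$-sparse signals by weighted $\ell_p$-minimization. Here $c$ and $C$ depend only on $p$ and the parameters of the prior support information. The exponent $3(2-p)/(4-p)$ is optimal for every decoder.

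**AMS subject classifications:** 94A12, 46B09, 60E10

**Key words:** Compressed sensing, restricted $p$-isometry property, weighted $\ell_p$-minimization, limited independence.

## 1 Introduction

Compressed sensing seeks to reconstruct a sparse signal $x\in\mathbb R^n$ from
$$y=Ax+e,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ is known and $e$ is noise. If an estimate $\tilde T\subseteq[n]$ of the support is at hand, one may fix $0<p\le1$ and $\omega\in[0,1]$ and solve the weighted $\ell_p$-minimization problem [8, 11]
$$\min_{z\in\mathbb R^n}\ \|z\|_{p,\mathbf w}^p=\omega\|z_{\tilde T}\|_p^p+\|z_{\tilde T^c}\|_p^p\quad\text{s.t.}\quad Az-y\in\mathcal B.\tag{1.2}$$
The set $\mathcal B$ describes the noise. Guarantees for (1.2) are commonly expressed through the following constants.

**Definition 1.1.** For $0<p\le2$, the restricted $p$-isometry constant of order $k$ of $A$ is the smallest $\delta_{k,p}=\delta_{k,p}(A)\ge0$ such that
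$$(1-\delta_{k,p})\|x\|_2^p\le\|Ax\|_p^p\le(1+\delta_{k,p})\|x\|_2^p$$
for every $x$ with at most $k$ nonzero entries.

For $p=2$ this is the constant $\delta_k$ of the restricted isometry property (RIP). Chartrand and Staneva [4] introduced the case $0<p\le1$ to analyze $\ell_p$-minimization, and He *et al.* [13] used a block version of it when part of the support is known.

Classical constants of different orders are linked by the inequality of Cai and Zhang [2, Lemma 4.1],
$$\delta_{sk}\le(2s-1)\delta_k\qquad(k\ge2,\ s>1,\ sk\in\mathbb N).\tag{1.3}$$
See also [14, Theorem 1] for matrices with unit columns. Ge, Chen and Ng [10], extending work of Wan [15], obtain a recovery condition for (1.2) that involves two orders, and use (1.3) to reduce it to one. Inequality (1.3) also explains why an order far below the sparsity can suffice, with a threshold linear in the order. For $\ell_1$-minimization the sharp condition is $\delta_{tk}<t/(4-t)$ when $0<t<4/3$ [16], and weighted low-order conditions appear in [9].

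Is there an inequality like (1.3) when the measurements are themselves measured in $\ell_p$? The proof of (1.3) uses that $\|Ax\|_2^2$ is a quadratic form, and we have found no counterpart for $p<2$. The recovery conditions on $\delta_{tk,p}$ known to us all require $t>1$. For example, the condition in [4] needs $t>2$, and the low-rank condition in [3], where $p=1$, needs $t\ge2$.

This paper answers the question and treats the missing orders.

* For $0<p<2$ and $s\ge2$, we determine the best bound on $\min\{1,\delta_{sk,p}\}$ in terms of $\delta_{k,p}$, $k$ and $s$, up to factors depending only on $p$. The dependence on $\delta_{k,p}$ is logarithmic.
* For $0<p\le1$ and every $t>0$, a small $\delta_{tk,p}$ guarantees recovery by (1.2) once $k$ is large enough. For $0<t\le1$ and fixed prior parameters, the optimal threshold for large $k$ has order $t^{3(2-p)/(4-p)}$. It is linear in $t$ only for $p=1$.

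The closest earlier arguments come from the theory of limited independence. Sums of $k$-wise independent signs or Gaussians have distribution functions within $O(k^{-1/2})$ of the fully independent ones [5, 6], and we adapt the Fourier smoothing used in [6]. Our hypothesis is weaker: it controls one absolute moment of each sparse linear form, approximately, and gives no variance bound. We also use truncated elementary symmetric polynomials, as in [12], and moment matching in a hidden direction, as in [7]. The recovery theorem rests on a Poisson version of the sparse representation of Zhang and Li [17].

Section 2 collects technical lemmas. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

Throughout, $0<p<2$. From now on, $c,C,C_1,\dots$ denote positive constants that depend only on $p$, and unnumbered ones may change from line to line. We put $M_p=\mathbb E|G|^p$ for $G\sim N(0,1)$.

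For a finite measure $\mu$ on $\mathbb R^n$ with finite $p$-th moment, let
$$F_\mu(x)=\int|\langle a,x\rangle|^p\,d\mu(a).$$
Define $\delta_{k,p}(\mu)$ by putting $F_\mu(x)$ in place of $\|Ax\|_p^p$ in Definition 1.1. A matrix corresponds to the counting measure on its rows. The Gaussian measure $\mu_0=N(0,I_n)/M_p$ satisfies $F_{\mu_0}(x)=\|x\|_2^p$.

The first lemma is the classical Lévy representation. It follows from a change of variables and Tonelli's theorem.

**Lemma 2.1.** *There is a measure $d\lambda(r)=c_pr^{-1-p}dr$ on $(0,\infty)$ such that $|y|^p=\int(1-\cos ry)\,d\lambda(r)$ for all $y\in\mathbb R$. Consequently, every random vector $x$ satisfies*
$$\mathbb EF_\mu(x)=\iint\big(1-\operatorname{Re}\mathbb Ee^{ir\langle a,x\rangle}\big)\,d\lambda(r)\,d\mu(a).\tag{2.1}$$

The second is the weighted cone inequality.

**Lemma 2.2** ([11]; see [10, Lemma 2.4]). *Let $0<p\le1$, $\|\hat x\|_{p,\mathbf w}\le\|x\|_{p,\mathbf w}$ and $h=\hat x-x$. For every $T\subseteq[n]$,*
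$$\|h_{T^c}\|_p^p\le\omega\|h_T\|_p^p+(1-\omega)\|h_{T\triangle\tilde T}\|_p^p+2\|x_{T^c}\|_{p,\mathbf w}^p.$$

The third turns distributions into matrices, using the net argument of [1].

**Lemma 2.3.** *Let $X\in\mathbb R^n$ be random with $\mathbb E\|X\|_2^p<\infty$, let $F(x)=\mathbb E|\langle X,x\rangle|^p/M_p$, and let $A$ have $m$ independent rows distributed as $(mM_p)^{-1/p}X$.*

(I) *As $m\to\infty$, almost surely $\|Ax\|_p^p\to F(x)$ uniformly on the unit sphere.*

(II) *Suppose that $X$ has density at most $2$ with respect to $N(0,I_n)$. Let $k\le n$, $0<\epsilon\le1$ and $m\ge C\epsilon^{-2}k\log(en/(k\epsilon))$. With positive probability, $|\|Ax\|_p^p-F(x)|\le\epsilon$ for all $k$-sparse unit vectors and for one further prescribed unit vector.*

*Proof.* Part (I) is the uniform law of large numbers for a continuous, dominated family indexed by a compact set.

For (II), the variables $|\langle X,x\rangle|^p$ with $\|x\|_2=1$ are uniformly subexponential. By Bernstein's inequality, the error at a given $x$ exceeds $\epsilon/2$ with probability at most $2e^{-cm\epsilon^2}$. Put $p'=\min\{p,1\}$ and $\eta=(c\epsilon)^{1/p'}$. Take a union bound over the prescribed vector and over $\eta$-nets of the $k$-dimensional coordinate spheres, which have at most $\binom nk(3/\eta)^k$ points in total.

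The function $\|Ax\|_p^{p'}$ is subadditive, so its maximum $S$ on these spheres satisfies $S\le C+\eta^{p'}S$. Hence $S\le C$. It follows that $\|Ax\|_p^p$, and likewise $F(x)$, changes by at most $C\eta^{p'}\le\epsilon/4$ when $x$ is moved to the net. $\square$

The last lemma approximates an exponential in many variables by terms involving few of them. It is a variant of the estimates in [12].

**Lemma 2.4.** *Let $\ell\ge2$ be even, and let $\zeta_j=e^{iy_j}-1$ for finitely many real $y_j$. Let $E_d$ be the elementary symmetric polynomial of degree $d$ in the $\zeta_j$, and put*
$$P=\sum_{d<\ell}E_d,\qquad Q=\Big|\frac1\ell\sum_j\zeta_j\Big|^\ell+\Big(\frac1\ell\sum_j|\zeta_j|^2\Big)^{\ell/2}.$$
*Then $|e^{i\sum_jy_j}-P|\le C^\ell Q$.*

*Proof.* We may assume $\Theta=Q^{1/\ell}>0$. The inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ gives $|\prod_j(1+z\zeta_j)|\le e^{3\ell/2}$ for $|z|=1/\Theta$. Cauchy's estimate then gives $|E_d|\le e^{3\ell/2}\Theta^d$.

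If $\Theta\le1/2$, the error is $|\sum_{d\ge\ell}E_d|\le2e^{3\ell/2}\Theta^\ell$. If $\Theta>1/2$, it is at most $1+|P|\le(1+2e^{3\ell/2})(2\Theta)^\ell$. $\square$

## 3 Main results

### 3.1 Comparison of two orders

For $k\ge1$, $s\ge2$ and $0<\delta\le1$, put
$$\Gamma_p(k,s,\delta)=\Big(\frac1k+\frac{\log s}{\log(s/\delta)}\Big)^{(1+p)/2}.$$

**Theorem 3.1.** *Let $0<p<2$, $s\ge2$ and $0<\delta\le1$, and let $k$ and $sk$ be positive integers.*

(I) *Every real matrix with $\delta_{k,p}\le\delta$ satisfies*
$$\min\{1,\delta_{sk,p}\}\le C\,\Gamma_p(k,s,\delta).$$

(II) *For every $n\ge sk$, there is $A\in\mathbb R^{m\times n}$ with $m\le C\delta^{-2}k\log(en/(k\delta))$ such that*
$$\delta_{k,p}\le\delta\qquad\text{and}\qquad\delta_{sk,p}\ge c\,\Gamma_p(k,s,\delta).$$

The two parts are proved in Sections 4.2 and 4.3.

**Remark 3.1.** By (I), $\delta_{2k,p}\to0$ whenever $k\to\infty$ and $\delta_{k,p}\to0$. By (II), no estimate $\delta_{2k,p}\le C\delta_{k,p}^{\,a}+o_k(1)$ holds for any $a>0$. Thus (1.3) fails for every $p<2$, even for matrices with $m\ll n$.

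**Remark 3.2.** The proof applies to measures, and so yields a statement about $L_p[0,1]$. Suppose that $k\ge10$ and that any $k$ of the functions $f_1,\dots,f_n$ are isometrically equivalent to an orthonormal system. Then $|\|\sum_ix_if_i\|_p^p-1|\le Ck^{-(1+p)/2}$ for all unit vectors $x$, whatever the value of $n$. This order is attained already for $n=2k$.

Recovery requires less than a near isometry: it suffices that $A$ be bounded below on compressible vectors. This property obeys a power law. For $0<p\le1$, put
$$\gamma=\frac{3(2-p)}{4-p}\in\Big[1,\frac32\Big),\qquad\gamma'=\gamma-1+\frac p2=\frac{4-p^2}{2(4-p)}.$$

**Theorem 3.2.** *Let $0<p\le1$ and $s\ge1$. If $K\ge Cs^3$ is an integer and $\delta_{K,p}(A)\le cs^{-\gamma}$, then every $h\in\mathbb R^n$ satisfies*
$$\|h\|_2^p\le\frac{\|h\|_p^p}{(sK)^{1-p/2}}+Cs^{\gamma'}\|Ah\|_p^p.\tag{3.1}$$
*In particular, every nonzero null vector of $A$ has at least $sK$ nonzero entries.*

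The proof is given in Section 4.4.

### 3.2 Noiseless case

Let $T$ index $k$ entries of $x$ of largest magnitude. Following [10], write $|\tilde T|=\rho k$, $|\tilde T\cap T|=\alpha\rho k$ and
$$\chi=\omega+(1-\omega)(1+\rho-2\alpha\rho)^{1-p/2}.$$
For $t>0$ with $tk$ an integer, our condition is
$$\delta_{tk,p}\le cs^{-\gamma}\quad\text{and}\quad tk\ge Cs^3,\qquad\text{where}\quad s=\max\Big\{1,\frac{(2+2\chi)^{2/(2-p)}}t\Big\}.\tag{3.2}$$
The constants are those of Theorem 3.2.

**Theorem 3.3.** *Let $0<p\le1$, let $x$ be $k$-sparse and let $y=Ax$. If (3.2) holds for some $t>0$, then $x$ is the unique solution of (1.2) with $\mathcal B=\{0\}$.*

For fixed $\chi$ and $0<t\le1$, condition (3.2) asks that $\delta_{tk,p}$ be at most a constant times $t^\gamma$ and that $k$ be at least a constant times $t^{-4}$. The next theorem shows that the exponent $\gamma$ cannot be lowered.

**Theorem 3.4.** *Let $0<p\le1$ and $0<t\le1$, let $tk$ be an integer, and let $T\subseteq[n]$ have $k$ elements. There is a real matrix $A$ with $n$ columns such that*
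$$\delta_{tk,p}(A)\le Ct^\gamma\qquad\text{and}\qquad A\mathbf 1_T=0.$$
*Hence no decoder recovers all signals with support $T$, even if it is given $T$.*

These theorems are proved in Sections 4.5 and 4.6.

**Remark 3.3.** For $p=1$ the threshold has order $t$, like the classical threshold $t/(4-t)$. For $p=1/2$ it has order $t^{9/7}$, and the exponent tends to $3/2$ as $p\to0$. We do not claim optimality for the constants, the dependence on $\chi$, or the lower bound on $k$.

### 3.3 Noisy or non-sparse signal case

**Theorem 3.5.** *Let $0<p\le1$, $x\in\mathbb R^n$ and $y=Ax+e$ with $\|e\|_p\le\varepsilon$. If (3.2) holds for some $t>0$, then every minimizer $\hat x$ of (1.2) with $\mathcal B=\{z:\|z\|_p\le\varepsilon\}$ satisfies*
$$\|\hat x-x\|_2^p\le Cs^{\gamma'}\varepsilon^p+\frac{2\|x_{T^c}\|_{p,\mathbf w}^p}{(1+\chi)k^{1-p/2}}.$$

The proof is given in Section 4.5.

## 4 Proofs of main results

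### 4.1 Some elementary estimates

We first construct a perturbation of Gaussian measure that no small set of coordinates detects.

**Lemma 4.1.** *Let $\ell\ge1$, $g\sim N(0,I_{2\ell})$ and $W=(2\ell)^{-1/2}\sum_jg_j$. There is a function $\Psi:\mathbb R^{2\ell}\to[-1,1]$ such that $\mathbb E[\Psi(g)\mid g_S]=0$ whenever $|S|\le\ell$, and*
$$\mathbb E\big[|W|^p\Psi(g)\big]\le-c\,\ell^{-(1+p)/2}.$$

*Proof.* For $B\ge1$, Lemma 2.1 gives
$$\begin{aligned}\mathbb E\big[|W|^p\cos BW\big]&=M_pe^{-B^2/2}-\int e^{-(B^2+r^2)/2}(\cosh Br-1)\,d\lambda(r)\\&\le M_pe^{-B^2/2}-cB^{-1-p},\end{aligned}\tag{4.1}$$
where we have restricted the integral to $[B,B+1]$.

Fix a large $b$, and put $\kappa=e^{-b^2/2}$ and $\epsilon=2\kappa/(1+2\kappa+\kappa^4)$. Given $g$, discard each index $j$ independently with probability $\epsilon(1+\cos bg_j)\le4\kappa$. Let $J$ be the set of remaining indices, and define
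$$\Psi(g)=\cos\Big(b\sum_jg_j\Big)\,\mathbb P(|J|>\ell\mid g).$$
Our choice of $\epsilon$ gives
$$\mathbb E\big[e^{ibg_j}(1-\epsilon-\epsilon\cos bg_j)\big]=\kappa-\epsilon\Big(\kappa+\frac{1+\kappa^4}2\Big)=0.$$

For a fixed set $J_0$, the function $e^{ib\sum_jg_j}\mathbb P(J=J_0\mid g)$ is a product of functions of single coordinates, and the factors indexed by $J_0$ have mean zero. If $|J_0|>\ell\ge|S|$, one of these factors is indexed outside $S$. Summing over $J_0$ proves the first assertion.

Moreover, $\mathbb P(|J|\le\ell\mid g)\le\binom{2\ell}\ell(4\kappa)^\ell\le(16\kappa)^\ell$. Applying (4.1) with $B=b\sqrt{2\ell}$, we get
$$\mathbb E\big[|W|^p\Psi(g)\big]\le M_p\big(\kappa^{2\ell}+(16\kappa)^\ell\big)-c\,(b\sqrt{2\ell})^{-1-p}.$$
A sufficiently large $b=b(p)$ gives the second assertion for all $\ell\ge1$. $\square$

Next we convert information about $F_\mu$ into information about a Fourier transform. Let $\ell\ge2$ be even and let $H\subseteq[N]$ have $4\ell$ elements. Put
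$$R(a)=\frac{\|a_H\|_2}{\sqrt{4\ell}},\qquad b(r)=(e^{-r^2/2}-e^{-r^2})^\ell,\qquad Z=\int b\,d\lambda.$$
Let $\xi$ be a symmetric random variable such that $|\xi|$ has law $Z^{-1}b\,d\lambda$. To a measure $\mu$ on $\mathbb R^N$ we associate the finite symmetric measure $\nu$ given by
$$\int\phi\,d\nu=\int_{R(a)>0}R(a)^p\,\mathbb E\,\phi\Big(\frac{\xi a}{R(a)}\Big)\,d\mu(a).\tag{4.2}$$
Let $\nu_0$ be the measure associated with $\mu_0$, and write $\hat\nu(x)=\int e^{i\langle x,z\rangle}d\nu(z)$.

**Lemma 4.2.** (I) *If $\delta_{5\ell,p}(\mu)\le\delta$ and $x$ has at most $\ell$ nonzero entries outside $H$, then*
$$|\hat\nu(x)-\hat\nu_0(x)|\le C^\ell\delta(1+\|x\|_2)^p.\tag{4.3}$$

(II) *We have $c\le\mathbb E|\xi|^p\le C$ and $\nu_0(\mathbb R^N)\le C$. If $a\sim N(0,I_N)$ is independent of $\xi$, then*
$$\mathbb E\big[R(a)^p\,|\xi/R(a)|^j\big]\le C^\ell\qquad(j=\ell,2\ell).\tag{4.4}$$

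(III) *For every unit vector $v$ and every $U>0$,*
$$\int\langle v,z\rangle^2d\nu_0(z)\le C,\qquad\int\frac{d\nu_0(z)}{1+U^2\langle v,z\rangle^2}\le\frac CU.\tag{4.5}$$

*Proof.* (I) Integration over $[1,2]$ shows that $Z\ge c^\ell$. Expand $b(r)=\sum_{j=\ell}^{2\ell}b_je^{-jr^2/2}$, where $\sum_jb_j=0$ and $\sum_j|b_j|=2^\ell$. Let $g$ be supported on $H$, with independent $N(0,1/(4\ell))$ entries there. Rescaling $r$ by $R(a)$ and using $b(0)=0$ and (2.1), we obtain
$$\hat\nu(x)=\frac1Z\iint\cos(r\langle a,x\rangle)\,b(rR(a))\,d\lambda(r)\,d\mu(a)=-\frac1Z\sum_jb_j\,\mathbb EF_\mu(x+\sqrt j\,g).$$
The same formula holds for $\nu_0$. The vectors $x+\sqrt j\,g$ are $5\ell$-sparse, and $\mathbb E\|x+\sqrt j\,g\|_2^p\le(\|x\|_2^2+2\ell)^{p/2}$. This proves (4.3).

(II) Both $r^{2\ell}b(r)$ and $r^{-\ell}b(r)$ are at most $r^2e^{-r^2/2}$. Therefore $\mathbb E|\xi|^{2\ell}+\mathbb E|\xi|^{-\ell}\le C^\ell$. Lyapunov's inequality gives $\mathbb E\xi^2+\mathbb E\xi^{-2}\le C$, and the bounds on $\mathbb E|\xi|^p$ follow. For Gaussian $a$ we have $\mathbb ER^p\le1$ and
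$$\mathbb ER^{-2\ell}=\prod_{j=1}^\ell\frac{4\ell}{4\ell-2j}\le2^\ell.$$
Since $R^{p-j}\le1+R^{-2\ell}$ for $j=\ell,2\ell$, the remaining claims follow.

(III) Let $G=\langle v,a\rangle$. The first integral equals $\mathbb E\xi^2\,\mathbb E[R^{p-2}G^2]/M_p$. It is bounded by Cauchy–Schwarz, because $\mathbb ER^{-4}\le4$.

The second integral is at most
$$\frac1{M_p}\,\mathbb E\,\frac{R^p(1+R^2/\xi^2)}{1+U^2G^2}.$$
We have $R(a)\le|G|+R(a-Gv)$, and $R(a-Gv)$ is independent of $G$ with fourth moment at most $3$. So the last display is at most $C\,\mathbb E[(1+|G|)^4/(1+U^2G^2)]\le C/U$. $\square$

### 4.2 Proof of Theorem 3.1(I)

*Proof.* We show that, for a sufficiently large $C_1$ and every even $\ell\ge2$,
$$k\ge5\ell,\quad\delta_{k,p}(\mu)\le\delta\le s^{-C_1\ell}\quad\Longrightarrow\quad\delta_{sk,p}(\mu)\le C\ell^{-(1+p)/2}.\tag{4.6}$$
This suffices. If $\min\{k/5,\ \log(1/\delta)/(C_1\log s)\}<2$, then $\Gamma_p\ge c$ and the assertion is trivial. Otherwise, we apply (4.6) with the largest even $\ell$ not exceeding this minimum.

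**Step 1: Reduction of the dimension.** Let $x$ be an $sk$-sparse unit vector. Partition its support into $N\le11s\ell$ nonempty blocks $S_j$, each of size at most $\lfloor k/(5\ell)\rfloor$. We may assume $N>5\ell$, since otherwise $x$ is $k$-sparse.

Put $v_j=\|x_{S_j}\|_2$, and replace $\mu$ by its image under $a\mapsto(\langle a,x_{S_j}\rangle/v_j)_{j\le N}$. The new measure satisfies $\delta_{5\ell,p}(\mu)\le\delta$, and we must estimate $|F_\mu(v)-1|$ for the unit vector $v$.

Let $H$ index the $4\ell$ largest entries of $v$, so that $v_j^2\le1/(4\ell)$ for $j\notin H$. Define $\nu$ and $\nu_0$ by (4.2), and put
$$\Delta(u)=\hat\nu(uv)-\hat\nu_0(uv).$$

**Step 2: Frequencies up to order $\sqrt\ell$.** Let $0\le u\le\sqrt\ell$, and apply Lemma 2.4 to $y_j=uv_jz_j$, $j\notin H$. Both $e^{iu\langle v_H,z\rangle}P$ and $Q$ are linear combinations of exponentials in $z$. Their frequencies have at most $\ell$ nonzero entries outside $H$ and have norm at most $u\ell$. The absolute values of their coefficients sum to at most
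$$(2eN/\ell)^\ell+(2N/\ell)^\ell+(4N/\ell)^{\ell/2}\le(Cs)^\ell.$$
Applying (4.3) to both functions gives
$$|\Delta(u)|\le\eta+C^\ell\int Q\,d\nu_0,\qquad\eta:=(C_2s)^\ell\delta.\tag{4.7}$$
We take $C_2$ large enough that $\eta$ also bounds the factor $C^\ell\delta$ in (4.3).

To estimate the integral, take $a\sim N(0,I_N)$ and condition on $\xi$ and $a_H$ in (4.2). Then $y_j=u\sigma v_ja_j$, where $\sigma=\xi/R(a)$. The variable $V=\sum_{j\notin H}v_j^2a_j^2$ satisfies
$$\mathbb Ee^{\ell V}=\prod_{j\notin H}(1-2\ell v_j^2)^{-1/2}\le e^{2\ell},$$
so $\mathbb EV^j\le e^{2\ell}$ for integers $j\le\ell$. Also,
$$\sum_j|\zeta_j|^2=-2\operatorname{Re}\sum_j\zeta_j\le u^2\sigma^2V.$$
The variables $\operatorname{Im}\zeta_j=\sin y_j$ are conditionally independent and symmetric. By Khintchine's inequality, the conditional $\ell$-th moment of their sum is at most $(\ell u^2\sigma^2)^{\ell/2}\mathbb EV^{\ell/2}$.

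These estimates and (4.4) give $\int Q\,d\nu_0\le(Cu/\sqrt\ell)^\ell$. Hence, for $U=c\sqrt\ell$ with a small enough $c$,
$$|\Delta(u)|\le\eta+2^{-\ell}(u/U)^2\qquad(0\le u\le U).\tag{4.8}$$

Put $u_0=\eta^{1/4}$. Choose $C_1$ so large that $u_0\le\min\{1,U\}$ and $u_0^{2-p}\le s^{-3\ell}$. Then
$$N^2u_0^{2-p}\le C\ell^24^{-\ell}.\tag{4.9}$$

**Step 3: Very low frequencies.** By Lemma 2.1 and (4.2), $\mathbb E|\xi|^p\,F_\mu=L_\mu+J_\mu$, where
$$\begin{aligned}L_\mu(x)&=\int_0^{u_0}\big(\hat\nu(0)-\hat\nu(ux)\big)\,d\lambda(u)+\mathbb E|\xi|^p\int_{R(a)=0}|\langle a,x\rangle|^pd\mu(a),\\J_\mu(x)&=\int_{u_0}^\infty\big(\hat\nu(0)-\hat\nu(ux)\big)\,d\lambda(u).\end{aligned}$$
By (4.5), $L_{\mu_0}(x)\le Cu_0^{2-p}$ whenever $\|x\|_2\le1$.

Both $\nu$ and $\nu_0$ have mass at most $C$. If $x$ is $1$-sparse and $\|x\|_2\le1$, then (4.3) gives
$$|\hat\nu(ux)-\hat\nu_0(ux)|\le\min\{C,\eta(1+u)^p\}\le C\sqrt\eta\,(1+u)^{p/2}.$$
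Thus $|J_\mu(x)-J_{\mu_0}(x)|\le C\sqrt\eta\,u_0^{-p}=Cu_0^{2-p}$. Since also $|F_\mu(x)-F_{\mu_0}(x)|\le\delta$, we conclude that $L_\mu(x)\le Cu_0^{2-p}$ for such $x$.

The function $L_\mu$ is a positive mixture of functions $1-\cos\langle\cdot,z\rangle$, and $1-\cos\sum_{j\le N}y_j\le N\sum_{j\le N}(1-\cos y_j)$. Splitting $v$ into its $N$ coordinates therefore gives
$$L_\mu(v)+L_{\mu_0}(v)\le CN^2u_0^{2-p}.\tag{4.10}$$

**Step 4: The remaining frequencies.** Write
$$\mathbf 1_{u>u_0}u^{-1-p}=k_1(u)+k_2(u),\qquad k_1(u)=\max\{u,U\}^{-1-p}.$$
The function $k_2$ is supported on $[0,U]$, and $|k_2(u)|\le\max\{u,u_0\}^{-1-p}$. By (4.8),
$$|J_\mu(v)-J_{\mu_0}(v)|\le C\eta u_0^{-p}+C2^{-\ell}U^{-p}+C\Big|\int_0^\infty\Delta(u)k_1(u)\,du\Big|.\tag{4.11}$$

The integral of $k_1$ is $O(U^{-p})$, and $k_1'$ has total variation $O(U^{-2-p})$. Two integrations by parts give
$$\Big|\int_0^\infty k_1(u)\cos(uy)\,du\Big|\le\frac{CU^{-p}}{1+U^2y^2}.$$
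The function
$$B(y)=\int_0^1(1-u)^2\cos(uy)\,du=\frac{2(y-\sin y)}{y^3}$$
lies between two positive multiples of $(1+y^2)^{-1}$. Consequently,
$$\begin{aligned}\Big|\int_0^\infty\Delta k_1\,du\Big|&\le CU^{-p}\int B(U\langle v,z\rangle)\,d(\nu+\nu_0)(z)\\&\le CU^{-p}\Big(2\int B(U\langle v,z\rangle)\,d\nu_0(z)+\sup_{0\le u\le U}|\Delta(u)|\Big)\\&\le CU^{-p}(U^{-1}+\eta+2^{-\ell}),\end{aligned}$$
where the last line uses (4.5) and (4.8). Together with (4.9)–(4.11), this gives $|F_\mu(v)-1|\le C\ell^{-(1+p)/2}$, and (4.6) follows. $\square$

### 4.3 Proof of Theorem 3.1(II)

*Proof.* We construct one distribution for each term of $\Gamma_p$. Each has density at most $2$ with respect to $N(0,I_n)$, and $\mu$ denotes the distribution divided by $M_p$.

For the first, apply Lemma 4.1 with $\ell=k$ and take the density $1+\Psi(a_1,\dots,a_{2k})$. Any $k$ coordinates are independent standard Gaussians. Hence
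$$\delta_{k,p}(\mu)=0,\qquad\delta_{sk,p}(\mu)\ge\delta_{2k,p}(\mu)\ge ck^{-(1+p)/2}.$$

For the second, apply Lemma 4.1 with $\ell=\lceil2\log(s/\delta)/\log s\rceil$, and put $\psi(y)=\mathbb E[\Psi(g)\mid W=y]$. Then $|\psi|\le1$. A polynomial of degree at most $\ell$ in $W$ is a sum of functions of at most $\ell$ coordinates of $g$. So the Hermite coefficients of $\psi$ vanish up to degree $\ell$.

Let $v=(sk)^{-1/2}\mathbf 1_{[sk]}$ and $c_0=M_p/\sqrt{M_{2p}}\le1$, and take the density $1+c_0\psi(\langle v,a\rangle)$. A $k$-sparse unit vector $x$ has $|\langle x,v\rangle|\le s^{-1/2}$. Mehler's formula and Cauchy–Schwarz give
$$|F_\mu(x)-1|\le\frac{c_0\sqrt{M_{2p}}}{M_p}\,|\langle x,v\rangle|^{\ell+1}\le s^{-\ell/2}\le\frac\delta2.$$
On the other hand, Lemma 4.1 gives
$$1-F_\mu(v)\ge c\,\ell^{-(1+p)/2}\ge c\Big(\frac{\log s}{\log(s/\delta)}\Big)^{(1+p)/2}.$$

One of the two measures thus has $\delta_{k,p}\le\delta/2$ and deviates by at least $c\Gamma_p$ at a fixed $sk$-sparse unit vector. Finally, $\Gamma_p\ge(1+\log_2(1/\delta))^{-3/2}\ge c\delta$. Lemma 2.3(II), with $\epsilon$ a small multiple of $\delta$, gives the required matrix. $\square$

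### 4.4 Proof of Theorem 3.2

*Proof.* We may assume $n>K$, since otherwise (3.1) follows from Definition 1.1. Write $F(x)=\|Ax\|_p^p$ and $\delta=\delta_{K,p}\le1$. Let $0<q\le1/8$, $K\ge q^{-3}$ and $L=K/(8q)$. We prove that
$$\|h\|_2=1,\quad\|h\|_p^p\le L^{1-p/2}\quad\Longrightarrow\quad q^\gamma\le C\big(\delta+q^2+q^{1-p/2}F(h)\big).\tag{4.12}$$

**Step 1: Random sparse test vectors.** Let $H$ index the $\lfloor K/4\rfloor$ entries of $h$ of largest magnitude. Below, the index $j$ ranges over $H^c$. Put
$$b_j=\max\{|h_j|,L^{-1/2}\},\qquad B_j=\frac{b_j}{\sqrt q},\qquad q_j=q\Big(\frac{|h_j|}{b_j}\Big)^p,\qquad d_j=\frac{qh_j}{b_j}.$$
Since $h_j^2\le5/K$, we have
$$|d_j|\le q_j\le q,\qquad|d_j|^p=q^{p-1}q_j,\qquad B_j^2\le5q^2.\tag{4.13}$$
The assumption on $\|h\|_p$ gives
$$\sum_jq_j\le qL=\frac K8,\qquad V:=\sum_jq_jB_j^2=\sum_j|h_j|^pb_j^{2-p}\le2.\tag{4.14}$$

For $0\le\beta\le1$, define a random vector $x_\beta$ with independent coordinates as follows.

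* On $H$, it equals $\beta\sqrt q\,h_H+g$, where $g$ has independent $N(0,1/|H|)$ entries.
* For $j\notin H$, its $j$-th coordinate is a compound Poisson sum. The numbers of positive and negative jumps have means $(q_j+\beta d_j)/2$ and $(q_j-\beta d_j)/2$. The jump magnitudes are exponential with mean $B_j$.

We need two variants of $x_0$, both with Gaussian part $g/\sqrt2$. In $x'$, the Poisson means are divided by $2$. In $x''$, they are divided by $8$ and the jumps are doubled. Since $\mathbb Ex_\beta=\beta\sqrt q\,h$, we have
$$\mathbb E\|x_\beta\|_2^2=1+2V+\beta^2q,\qquad\mathbb E\|x'\|_2^2=\mathbb E\|x''\|_2^2=\frac12+V.\tag{4.15}$$

Put $\epsilon=\delta+q^2$. We claim that each of these vectors $x$ satisfies
$$\big|\mathbb EF(x)-(\mathbb E\|x\|_2^2)^{p/2}\big|\le C\epsilon.\tag{4.16}$$
For $j\notin H$ and $1\le d\le4$, the $d$-th cumulant of the $j$-th coordinate is at most $Cq_jB_j^d$ in absolute value. Its fourth moment is therefore at most $Cq_jB_j^4$. By independence,
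$$\operatorname{Var}\|x\|_2^2\le\frac C{|H|}+C\sum_jq_jB_j^4\le Cq^2.$$
The inequality $|u^{p/2}-1-\frac p2(u-1)|\le C(u-1)^2$, valid for $u\ge0$, now gives $|\mathbb E\|x\|_2^p-(\mathbb E\|x\|_2^2)^{p/2}|\le Cq^2$.

The total number $J$ of jumps is Poisson with mean at most $K/8$. If $J\le K/2$, then $x$ is $K$-sparse. In all cases, $F(x)\le2\|x\|_p^p\le2(|H|+J)\|x\|_2^p$. Hence
$$\big|F(x)-\|x\|_2^p\big|\le\big(\delta+3J\mathbf 1_{J>K/2}\big)\|x\|_2^p.$$
From $\mathbb Ee^J\le e^{K/4}$ we get $\mathbb E[J^2\mathbf 1_{J>K/2}]\le Ce^{-K/8}$. Cauchy–Schwarz and $K\ge q^{-3}$ complete the proof of (4.16).

**Step 2: Three integral estimates.** For a row $a$ of $A$ and $r>0$, put $y_j=rB_ja_j$ and $f(y)=y^2/(1+y^2)$. Define
$$\sigma=\sum_jq_jf(y_j)+\frac{r^2\|a_H\|_2^2}{2|H|},\qquad\kappa=\sum_jq_jf(y_j)^2,$$
$$\theta=r\sqrt q\,\langle a,h\rangle-\sum_jd_jy_jf(y_j).$$
For a function $\phi$ of $(a,r)$, write $\mathcal I[\phi]=\sum_a\int\phi\,d\lambda(r)$, where the sum runs over the rows.

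A standard exponential variable has characteristic function $(1+iy)/(1+y^2)$, and $y/(1+y^2)=y-yf(y)$. Therefore $\mathbb Ee^{ir\langle a,x_\beta\rangle}=e^{-\sigma+i\beta\theta}$, and (2.1) gives
$$\Phi(\beta):=\mathbb EF(x_\beta)-\mathbb EF(x_0)=\mathcal I\big[e^{-\sigma}(1-\cos\beta\theta)\big].$$
By (4.15) and (4.16),
$$\Phi(\beta)=\frac p2(1+2V)^{p/2-1}\beta^2q+O(\epsilon).$$

Let $D=1-\cos(\theta/2)$, so that $D^2=2D-\frac12(1-\cos\theta)$. Then
$$\mathcal I[e^{-\sigma}D]=\Phi(\tfrac12)\ge cq-C\epsilon,\tag{4.17}$$
$$\mathcal I[e^{-\sigma}D^2]=2\Phi(\tfrac12)-\tfrac12\Phi(1)\le C\epsilon.\tag{4.18}$$

The characteristic functions of $x'$ and $x''$ at $ra$ are $e^{-\sigma/2}$ and $e^{-\sigma''/2}$, where
$$\sigma-\sigma''=\sum_jq_j\Big(f(y_j)-\frac{f(2y_j)}4\Big)=\sum_j\frac{3q_jy_j^4}{(1+y_j^2)(1+4y_j^2)}\ge\frac34\kappa.$$
These two vectors have the same mean square norm. So (2.1) and (4.16) give
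$$\tfrac38\,\mathcal I[e^{-\sigma/2}\kappa]\le\mathcal I[e^{-\sigma''/2}-e^{-\sigma/2}]=\mathbb EF(x')-\mathbb EF(x'')\le C\epsilon.\tag{4.19}$$

**Step 3: Splitting the phase.** Write $\theta=\theta_1+\theta_2$, where $\theta_1=-\sum_{|y_j|\le1}d_jy_jf(y_j)$. Since $D\le\theta_1^2+\theta_2^2$, every $\tau>0$ satisfies
$$D\le\theta_1^2+\min\{\theta_2^2,\tau^2\}+\tau^{-2}D^2.\tag{4.20}$$
Cauchy–Schwarz and (4.13) give $\theta_1^2\le2\sigma\kappa$. As $\sigma e^{-\sigma}\le e^{-\sigma/2}$, it follows from (4.19) that
$$\mathcal I[e^{-\sigma}\theta_1^2]\le C\epsilon.\tag{4.21}$$

To treat $\theta_2$, fix a row $a$. The function $\sigma(r)$ is continuous and nondecreasing, with $\sigma(0)=0$. So there is a random variable $r_*\in(0,\infty]$ with $\mathbb P(r_*>r)=e^{-\sigma(r)}$. For $a_j\ne0$, put $r_j=1/|B_ja_j|$. If $r<r_*$, then $p\le1$ and (4.13) give $|\theta_2|^p\le r^pY$, where
$$Y=q^{p/2}|\langle a,h\rangle|^p+q^{p-1}\sum_{j:\,a_j\ne0}q_jr_j^{-p}\mathbf 1_{r_*>r_j}.$$
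Consequently,
$$\int e^{-\sigma}\min\{\theta_2^2,\tau^2\}\,d\lambda\le\mathbb E\int\min\{r^2Y^{2/p},\tau^2\}\,d\lambda=C\tau^{2-p}\,\mathbb EY.$$
On $[r_j/2,r_j]$ we have $f(y_j)\ge1/5$ and $\sigma\le\sigma(r_j)$. Hence
$$r_j^{-p}\,\mathbb P(r_*>r_j)\le C\int e^{-\sigma/2}f(y_j)^2\,d\lambda.$$
We multiply by $q_j$, sum over $j$ and over the rows, and apply (4.19). This yields
$$\mathcal I\big[e^{-\sigma}\min\{\theta_2^2,\tau^2\}\big]\le C\tau^{2-p}\big(q^{p/2}F(h)+q^{p-1}\epsilon\big).\tag{4.22}$$

**Step 4: Conclusion.** Combining (4.17), (4.18) and (4.20)–(4.22), we obtain
$$q\le C\epsilon\big(1+\tau^{-2}+\tau^{2-p}q^{p-1}\big)+C\tau^{2-p}q^{p/2}F(h).$$
Choose $\tau=q^{(1-p)/(4-p)}$. Then $\tau^{-2}=\tau^{2-p}q^{p-1}=q^{1-\gamma}\ge1$, and division by $q^{1-\gamma}$ proves (4.12).

Finally, take $q=q_*/s$ with a small constant $q_*=q_*(p)\le1/8$, so that $L\ge sK$. Since $\gamma<2$, we can choose $q_*$, and then the constants of the theorem, so that $K\ge q^{-3}$ and $C(\delta+q^2)\le q^\gamma/2$ in (4.12).

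If a unit vector $h$ has $\|h\|_p^p\le(sK)^{1-p/2}$, then (4.12) gives $F(h)\ge cq^{\gamma'}\ge cs^{-\gamma'}$, which implies (3.1). For all other unit vectors, the first term on the right of (3.1) already exceeds $1$. Homogeneity finishes the proof of (3.1). The statement on null vectors follows from $\|h\|_p^p\le|\operatorname{supp}h|^{1-p/2}\|h\|_2^p$. $\square$

### 4.5 Proof of Theorems 3.3 and 3.5

*Proof.* Let $\hat x$ be any feasible point with $\|\hat x\|_{p,\mathbf w}\le\|x\|_{p,\mathbf w}$, and put $h=\hat x-x$. Then $\|Ah\|_p^p\le2\varepsilon^p$. Since $|T\triangle\tilde T|=(1+\rho-2\alpha\rho)k$, Lemma 2.2 and Hölder's inequality give
$$\|h\|_p^p\le(1+\chi)k^{1-p/2}\|h\|_2^p+2\|x_{T^c}\|_{p,\mathbf w}^p.$$
Apply Theorem 3.2 with $K=tk$. By (3.2), $(sK)^{1-p/2}\ge2(1+\chi)k^{1-p/2}$, and so
$$\|h\|_2^p\le\frac12\|h\|_2^p+\frac{\|x_{T^c}\|_{p,\mathbf w}^p}{(1+\chi)k^{1-p/2}}+Cs^{\gamma'}\varepsilon^p.$$
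This proves Theorem 3.5. If $\varepsilon=0$ and $x_{T^c}=0$, then $h=0$, which proves Theorem 3.3. $\square$

### 4.6 Proof of Theorem 3.4

*Proof.* For $t>1/2$, the zero matrix suffices if $C$ is large. Let $t\le1/2$, and put
$$v=k^{-1/2}\mathbf 1_T,\qquad\Lambda=t^{-(2+p)/(8-2p)}\ge1.$$
Take $g\sim N(0,I_n)$, a uniform index $J\in T$, and a symmetric variable $\xi\in\{0,\pm\Lambda\}$ with $\mathbb P(\xi\ne0)=\Lambda^{-2}$, all independent. Define
$$X=g-\langle g,v\rangle v+\xi\big(v-\sqrt k\,\mathbf 1_{\{J\}}\big).$$
Then $\langle X,v\rangle=0$ always.

Let $x$ be a $tk$-sparse unit vector and put $u=\langle x,v\rangle$, so that $u^2\le t$. The variable $\langle X,x\rangle$ has the law of
$$\sqrt{1-u^2}\,G+u\xi-\xi\sqrt k\,x_J,$$
where $G\sim N(0,1)$ is independent of $(\xi,J)$. Since $p\le1$, removing the last term changes the $p$-th absolute moment by at most
$$\mathbb E|\xi\sqrt k\,x_J|^p=\Lambda^{p-2}k^{p/2-1}\|x_T\|_p^p\le\Lambda^{p-2}t^{1-p/2}.$$

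We have $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=\Lambda^2$, so $|\mathbb E\cos(ru\xi)-e^{-r^2u^2/2}|\le r^4u^4(\Lambda^2+3)/24$. Lemma 2.1 then gives
$$\Big|\mathbb E\big|\sqrt{1-u^2}\,G+u\xi\big|^p-M_p\Big|\le Ct^2\Lambda^2\int r^4e^{-r^2/4}\,d\lambda(r)\le Ct^2\Lambda^2.$$

By the choice of $\Lambda$, both $\Lambda^{p-2}t^{1-p/2}$ and $t^2\Lambda^2$ equal $t^\gamma$. Lemma 2.3(I) now provides a matrix with $\delta_{tk,p}\le Ct^\gamma$ whose rows are all orthogonal to $\mathbf 1_T$. The signals $\mathbf 1_T$ and $2\cdot\mathbf 1_T$ have the same support and the same measurements. $\square$

## 5 Conclusion

For $0<p<2$ and $s\ge2$, we have determined how large $\min\{1,\delta_{sk,p}\}$ can be given $\delta_{k,p}$, up to factors depending only on $p$. The linear comparison of classical restricted isometry constants becomes a logarithmic one with exponent $(1+p)/2$. For $0<p\le1$ and sufficiently large $k$, a small constant of any order $tk$ still guarantees exact and stable recovery by weighted $\ell_p$-minimization. For $0<t\le1$ and fixed prior parameters, the optimal threshold has order $t^{3(2-p)/(4-p)}$. Its leading constant, and whether the lower bound on $k$ in (3.2) can be relaxed, remain open.
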